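\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator*{\esssup}{esssup}
\DeclareMathOperator*{\essinf}{essinf}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Stochastic differential games for FBSDEs with jumps\\ without the comparison theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} We study zero-sum stochastic differential games whose payoff solves a scalar backward equation driven by a Brownian motion and a Poisson random measure with an arbitrary L\'evy measure. The data satisfy Lipschitz and boundedness conditions, and the forward equation does not depend on the backward one. No monotonicity in the jump variable is assumed, so the comparison theorem may fail. We prove a dynamic programming principle for the smallest radius of an interval, with prescribed centre, into which a player can force the payoff. This radius determines the lower value. It is the unique viscosity solution, in an explicit class, of an Isaacs equation with one additional real variable. We then show that all games with separated controls and a given generator have a value if and only if the generator satisfies a sign condition, which is strictly weaker than the condition for comparison. As an application we obtain a game without a value for a fully coupled equation with random coefficients which satisfies the usual monotonicity conditions and whose forward coefficients depend on the jump component.

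\bigskip

\noindent\textbf{Keywords.} FBSDEs with jumps, stochastic differential game, comparison theorem, dynamic programming principle, Isaacs equation, viscosity solution, value of a game

\section{Introduction}

Backward stochastic differential equations (BSDEs) with jumps go back to Tang, Li \cite{TL}. Barles, Buckdahn and Pardoux \cite{BBP} connected them with integral-partial differential equations. They also observed that, in contrast with the Brownian case, a Lipschitz generator does not guarantee the comparison theorem. Sufficient conditions were given in \cite{BBP} and by Royer \cite{R}. For equations without controls, Hamad\`ene, Morlais \cite{HM} and recently Hamad\`ene, Shi and Wu \cite{HSW} developed a theory of viscosity solutions which needs no monotonicity in the jump variable.

The dynamic programming approach to zero-sum stochastic differential games (SDGs) is due to Fleming, Souganidis \cite{FS}. With Peng's backward semigroups \cite{P}, it was extended to payoffs given by BSDEs by Buckdahn, Li \cite{BL}, and to BSDEs with jumps by Buckdahn, Hu and Li \cite{BHL}. Li, Wei \cite{LW} treated fully coupled forward-backward equations (FBSDEs) with jumps. For later work see \cite{HJX,LLLW,LWW}. The dynamic programming principle (DPP) in \cite{BL,BHL,LW} rests on the comparison theorem. For this reason the generator in \cite{BHL,LW} is non-decreasing in the jump variable, and the forward coefficients in \cite{LW} may not depend on the jump component $K$; see \cite[Remark 3.1]{LW}. To our knowledge, neither a dynamic programming equation nor a criterion for the existence of a value has been available for games in which comparison fails. We provide both.

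More precisely, we consider the system
\begin{equation}\label{sys}
\left\{\begin{aligned}
dX_s&=b(s,X_s,u_s,v_s)ds+\sigma(s,X_s,u_s,v_s)dB_s+\int_Eh(s,X_{s-},u_s,v_s,e)\tilde\mu(ds,de),\\
dY_s&=-f\Big(s,X_s,Y_s,Z_s,\int_EK_s(e)l(e)\lambda(de),u_s,v_s\Big)ds+Z_sdB_s+\int_EK_s(e)\tilde\mu(ds,de),\\
X_t&=x\in\R^n,\qquad Y_T=\Phi(X_T),
\end{aligned}\right.
\end{equation}
with the real payoff $J(t,x;u,v)=Y_t$. The lower and the upper value functions are
\[
W(t,x)=\essinf_{\beta}\esssup_{u}J(t,x;u,\beta(u)),\qquad
U(t,x)=\esssup_{\alpha}\essinf_{v}J(t,x;\alpha(v),v),
\]
where $\alpha,\beta$ are the nonanticipative strategies of \cite{BL,BHL,LW}. We assume only the Lipschitz and boundedness conditions (H2.1) below. The noise may be degenerate and $\lambda$ may be infinite.

Without comparison, the maximizing player may want the payoff after a jump to be small. Whether he does depends on the play in scenarios that have not occurred, and a nonanticipative strategy cannot see that play. His opponent must therefore bound the payoff from both sides at once. This leads to the \emph{radius function}
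\begin{equation}\label{R}
R(t,x,c)=\essinf_{\beta}\esssup_{u}|J(t,x;u,\beta(u))-c|,\qquad c\in\R,
\end{equation}
which satisfies $W=c+R$ for all sufficiently negative $c$. The key fact, Lemma \ref{interval}, is that intervals are the only sets of payoffs that a player needs to consider. Under (H2.1) our main results are the following.
\begin{itemize}
\item $R$ satisfies a DPP (Theorem \ref{dpp}). It is the unique viscosity solution of the Isaacs equation \eqref{pde} in the class $\Theta$ of Section 4 (Theorems \ref{visc} and \ref{comp}). This characterizes $W$ and, by exchanging the players, $U$.
\item All games with separated controls and a Lipschitz generator $g(y,z,q)$ have a value if and only if, for every $(y,z)$ and $\lambda$-a.e.\ $e$, the function
\[
r\longmapsto r+g(y,z,l(e)r)
\]
is either non-decreasing or non-increasing (Theorem \ref{iff}). The usual condition for comparison requires the first alternative for almost all $e$. Under our condition the problem reduces to two Isaacs equations in $(t,x)$ (Theorem \ref{system}). When it fails, there is a game with separated controls in which $W>U$.
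\item If $K$ is allowed in the forward coefficients, the monotonicity conditions of \cite{LW} do not yield a value, even for separated controls. Our example has random coefficients (Corollary \ref{coupled}).
\end{itemize}
We do not treat general fully coupled systems or multidimensional $Y$.

Several ideas have antecedents. Time consistency was restored through sets of attainable payoffs, for one controller and Brownian noise, by Karnam, Ma and Zhang \cite{KMZ} and by \.I\c seri, Zhang \cite{IZ}. Treating a guaranteed payoff as a controlled state is the method of stochastic targets \cite{ST,BN}. Pairs of such states occur in screening problems \cite{CWY}, and convexity in an auxiliary variable occurs in games with asymmetric information \cite{CR}. We also use Krylov's normalization of Bellman equations \cite{K}, and the decomposition of a BSDE at a jump time, as in \cite{KL}.

Section 2 collects estimates for BSDEs with jumps. Section 3 contains the DPP. In Section 4 we derive the Isaacs equation, and in Section 5 we prove uniqueness. Section 6 is devoted to the value of the game. The DPP is proved in the Appendix.

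\section{Preliminaries}

We work on the Wiener--Poisson space $(\Omega,\F,P)$ of \cite{BHL,LW}. It carries a $d$-dimensional Brownian motion $B$, $d\ge1$, indexed by $\R$, and an independent Poisson random measure $\mu$ on $\R\times E$, where $E$ is a Euclidean space without its origin. The compensator is $ds\,\lambda(de)$, with $\int_E(1\wedge|e|^2)\lambda(de)<\infty$, and $\tilde\mu$ is the compensated measure. The completed $\sigma$-field $\F_t$ is generated by $B$ and $\mu$ on $(-\infty,t]$. The control spaces $\mathbb U,\mathbb V$ are compact metric spaces, and $\mathcal U_{t,s},\mathcal V_{t,s}$ are the sets of predictable processes on $[t,s]$ with values in them. The following assumption is in force throughout.

\begin{description}
\item[(H2.1)] (i) $b,\sigma,\Phi$ and $f=f(t,x,y,z,q,u,v)$ are continuous in $(u,v)$ and Lipschitz in the other variables, uniformly in $(u,v)$. The functions $b,\sigma,\Phi$ and $f(\cdot,\cdot,0,0,0,\cdot,\cdot)$ are bounded.

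(ii) $h$ and $l$ are Borel, $h$ is continuous in $(u,v)$, and, with $\rho(e)=C(1\wedge|e|)$,
\[
|l(e)|+|h(t,x,u,v,e)|\le\rho(e),\qquad |h(t,x,u,v,e)-h(t',x',u,v,e)|\le\rho(e)(|t-t'|+|x-x'|).
\]
\end{description}
We write $L$ for the Lipschitz constant of $f$ in $q$. The constant $C$ may change from line to line.

\subsection{BSDEs with jumps}

A BSDE with Lipschitz generator and square integrable data has a unique solution \cite{TL,BBP}. Consider two such equations on $[t,t+\delta]$. Let hats denote differences, let $\hat\eta$ be the difference of the terminal values, and let $\hat g$ be the difference of the generators along one of the solutions. We have the standard estimate
\begin{equation}\label{apriori}
\E\Big[\sup_{s\le r\le t+\delta}|\hat Y_r|^2+\int_s^{t+\delta}\big(|\hat Z_r|^2+\|\hat K_r\|^2_{L^2(\lambda)}\big)dr\Big|\F_s\Big]\le C\,\E\Big[|\hat\eta|^2+\Big(\int_s^{t+\delta}|\hat g_r|dr\Big)^2\Big|\F_s\Big].
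\end{equation}
It does not use comparison.

We define $J(t,\bar x;u,v)=Y_t$ also for initial states $\bar x\in L^2(\F_t)$. For a bounded $\F_{t+\delta}$-measurable $\eta$, the backward semigroup $G_s[\eta]=G^{t,x;u,v}_{s,t+\delta}[\eta]$ is the solution at time $s$ of the BSDE in \eqref{sys} with $Y_{t+\delta}=\eta$. By \eqref{apriori} and the usual forward estimates, there are constants $M$ and $C$ such that $|\Phi|\le M$ and
\begin{gather}
|J|\le M,\quad |J(t,\bar x;u,v)-J(t,\bar x';u,v)|\le C|\bar x-\bar x'|,\quad \E\Big[\sup_{s\le r\le t+\delta}|X_r-X_s|^2\Big|\F_s\Big]\le C\delta,\label{est1}\\
\|G_s[\eta]-G_s[\eta']\|_\infty\le C\|\eta-\eta'\|_\infty,\qquad |G_s[\eta]-\E[\eta|\F_s]|\le C(1+\|\eta\|_\infty)\sqrt\delta.\label{est2}
\end{gather}
Here $s$ may be a stopping time. Uniqueness gives $J(t,x;u,v)=G_t[J(t+\delta,X_{t+\delta};u,v)]$. It also shows that $J(t,\cdot)$ is \emph{local}: if two triples $(\bar x,u,v)$ agree on an event of $\F_t$, then so do their payoffs.

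\subsection{The equation before the first large jump}

Put
\[
E_0=\{e:L|l(e)|\le\tfrac12\},\qquad E_1=E\setminus E_0,\qquad \langle k\rangle_i=\int_{E_i}k\,l\,d\lambda .
\]
Then $\lambda(E_1)<\infty$. Jumps with marks in $E_1$ are called large. Fix $[t,t+\delta]$. Let $\tau$ be the time of the first large jump after $t$, let $e_\tau$ be its mark, and set
\[
P^0=P(\,\cdot\,|\,\tau>t+\delta).
\]
The conditioning event is independent of $\F_t$, $B$ and $\mu|_{E_0}$. Thus $P^0=P$ on $\F_t$. Under $P^0$ the filtration on $[t,t+\delta]$ is generated, up to null sets, by $\F_t$, $B$ and $\mu|_{E_0}$, which keep their joint law. So the above theory applies under $P^0$.

Under $P^0$ the process $X$ has drift $b_0=b-\int_{E_1}h\,d\lambda$ and no large jumps, and $Y=G[\eta]$ satisfies
\begin{equation}\label{red}
-dY_s=\Gamma(s,X_s,Y_s,Z_s,\langle K_s\rangle_0,\xi_s,u_s,v_s)ds-Z_sdB_s-\int_{E_0}K_s(e)\tilde\mu(ds,de).
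\end{equation}
Here $\xi_s(e)=Y_{s-}+K_s(e)$, $e\in E_1$, so that $Y_\tau=\xi_\tau(e_\tau)$ $P$-a.s.\ on $\{\tau\le t+\delta\}$, and
\[
\Gamma(t,x,y,z,q,\xi,u,v)=f\big(t,x,y,z,q+\langle\xi-y\rangle_1,u,v\big)+\int_{E_1}(\xi-y)\,d\lambda .
\]
The function $\Gamma$ is Lipschitz in $(t,x,y,z)$ and in $\xi\in L^1(E_1,\lambda)$, and $L$-Lipschitz in $q$.

\begin{lemma}\label{transfer}
{\rm(i)} For every bounded $\F_{t+\delta}$-measurable $\eta$ there is a predictable function $N_s(e)$ with $|N|\le\|\eta\|_\infty$ and $N_\tau(e_\tau)=\E[\eta|\F_\tau]$ on $\{\tau\le t+\delta\}$.

{\rm(ii)} If $N$ is predictable and $N_\tau(e_\tau)\ge0$ $P$-a.s.\ on $\{\tau\le t+\delta\}$, then $N\ge0$ on $(t,t+\delta]\times E_1$, $ds\,d\lambda\,dP^0$-a.e.
\end{lemma}

\begin{proof}
For (i), add to the left limit of the martingale $\E[\eta|\F_s]$ the jump integrand in its representation, and truncate. For (ii), the predictable function $\one_{\{s\le\tau\}}\one_{\{N<0\}}$ has integral zero over $(t,t+\delta]\times E_1$ with respect to $\mu$. Hence the same is true for the compensator.
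\end{proof}

\begin{lemma}\label{lin}
Under $P^0$, let $dD_s=A_sds+Z^D_sdB_s+\int_{E_0}K^D_s(e)\tilde\mu(ds,de)$ on $[t,t+\delta]$. Let $g$ be a progressive process, and assume that $\sup|D|$, $\sup|g|$, $Z^D$ and $K^D$ are square integrable. Suppose that, up to a stopping time $S\le t+\delta$,
\begin{equation}\label{drift}
A_s\ge g_s-C(|D_s|+|Z^D_s|)-\tfrac32L\int_{E_0}|K^D_s|\,|l|\,d\lambda .
\end{equation}
Then there is a process $\Pi>0$ with $\E^0[\sup_s|\Pi_s-1|^2|\F_t]\le C\delta$ such that
\[
D_t\le\E^0\Big[\Pi_SD_S-\int_t^S\Pi_sg_sds\Big|\F_t\Big].
\]
\end{lemma}

\begin{proof}
Let $\Pi_t=1$ and, with $0/0=0$,
\[
d\Pi_s=\Pi_{s-}\Big(C\,\mathrm{sgn}(D_s)ds+C\frac{Z^D_s}{|Z^D_s|}dB_s+\tfrac32L\int_{E_0}|l|\,\mathrm{sgn}(K^D_s)\tilde\mu(ds,de)\Big).
\]
The relative jumps are at least $-3/4$, so $\Pi>0$. By It\^o's formula the drift of $\Pi D$ is at least $\Pi g$ up to $S$.
\end{proof}

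\section{A DPP for stochastic differential games without comparison}

\begin{definition}
A strategy for Player II on $[t,s]$ is a map $\beta:\mathcal U_{t,s}\to\mathcal V_{t,s}$ with the following property. For every stopping time $S$ with values in $[t,s]$, if $u=u'$ a.e.\ on the stochastic interval $[\![t,S]\!]$, then $\beta(u)=\beta(u')$ a.e.\ on $[\![t,S]\!]$. These maps form the set $\mathcal B_{t,s}$. The set $\mathcal A_{t,s}$ for Player I is defined symmetrically.
\end{definition}

Suppose that $u^i\in\mathcal U_{t,T}$, $i\ge1$, agree on $[t,s]$, and that $(\Omega_i)$ is an $\F_s$-partition. Taking $S=T$ on $\Omega_i$ and $S=s$ elsewhere, we get the pasting rule
\begin{equation}\label{paste}
\beta\Big(\sum_i\one_{\Omega_i}u^i\Big)=\sum_i\one_{\Omega_i}\beta(u^i).
\end{equation}
Besides $W$, $U$ and $R$ we use the values of the game with reversed objectives,
\[
W^-(t,x)=\esssup_\beta\essinf_uJ(t,x;u,\beta(u)),\qquad U^-(t,x)=\essinf_\alpha\esssup_vJ(t,x;\alpha(v),v),
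\]
and the intervals
\[
I(t,x,c)=[c-R(t,x,c),\,c+R(t,x,c)].
\]

\begin{proposition}\label{basic}
{\rm(i)} $R$ is deterministic, Lipschitz in $x$ uniformly in $(t,c)$, and $1$-Lipschitz in $c$. Moreover,
\begin{equation}\label{tails}
R(t,x,c)=W(t,x)-c\quad(c\le-M),\qquad R(t,x,c)=c-W^-(t,x)\quad(c\ge M).
\end{equation}

{\rm(ii)} For every $(t,x,c)$ and $\eps>0$ there is $\beta\in\mathcal B_{t,T}$ such that $|J(t,x;u,\beta(u))-c|\le R(t,x,c)+\eps$ a.s., for all $u$.

{\rm(iii)} Let $\beta\in\mathcal B_{t,T}$ and $\bar x,\bar c,\bar r\in L^2(\F_t)$. If $|J(t,\bar x;u,\beta(u))-\bar c|\le\bar r$ for all $u$, then $R(t,\bar x,\bar c)\le\bar r$.
\end{proposition}

\begin{proof}
We use the transformations of \cite[Lemmas 3.1, 3.2]{BHL}. Let $\vartheta_k$ exchange the increments of the noise on $(t-k,t]$ and on $(t-2k,t-k]$. Then $J(t,x;u,v)\circ\vartheta_k=J(t,x;u\circ\vartheta_k,v\circ\vartheta_k)$ by uniqueness. The transformation induces bijections of the controls and of the strategies, and it commutes with essential extrema. Hence $R(t,x,c)\circ\vartheta_k=R(t,x,c)$. By \cite[Lemma 3.2]{BHL}, a bounded $\F_t$-measurable variable invariant under all $\vartheta_k$ is constant. The rest of (i) follows from \eqref{est1}.

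For (ii), take a sequence of strategies which realizes the essential infimum, and paste them along an $\F_t$-partition. Assertion (iii) follows from locality when $(\bar x,\bar c)$ is countably valued, and by uniform approximation in general.
\end{proof}

By \eqref{tails}, replacing $c$ by its projection on $[-M,M]$ can only shrink $I(t,x,c)$.

A strategy need not be continuous, so the set of payoffs available against it has no obvious structure. The next lemma shows that, up to a small error, this set contains one of the intervals $I$.

\begin{lemma}\label{interval}
Let $s\in[0,T]$, $\bar x\in L^2(\F_s)$, $\beta\in\mathcal B_{s,T}$ and $\eps>0$. There is an $\F_s$-measurable $\bar c$, $|\bar c|\le M$, such that for every $\F_s$-measurable $\eta\in I(s,\bar x,\bar c)$ some $u\in\mathcal U_{s,T}$ satisfies
\[
|J(s,\bar x;u,\beta(u))-\eta|\le\eps\quad\text{a.s.}
\]
The choice of $\bar c$ is local: if two pairs $(\bar x,\beta)$ agree on an event of $\F_s$, then so do the corresponding variables $\bar c$.
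\end{lemma}

\begin{proof}
For $s=T$ take $\bar c=\Phi(\bar x)$. Otherwise fix $u_0\in\mathbb U$ and $s'=s+\iota<T$. Let $\mathcal U^0$ be the set of controls equal to $u_0$ on $[s,s']$, and write $Y^u$ for the backward component under $(u,\beta(u))$. Put
\[
A^-=\essinf_{u\in\mathcal U^0}Y^u_{s'},\qquad A^+=\esssup_{u\in\mathcal U^0}Y^u_{s'},\qquad \bar A^\pm=\E[A^\pm|\F_s],\qquad \bar c=\tfrac12(\bar A^++\bar A^-).
\]
This choice is local.

For $u\in\mathcal U_{s,T}$ let $u^0\in\mathcal U^0$ agree with $u$ after $s'$. Then $\beta'(u)=\beta(u^0)$ is a strategy. By \eqref{est1} and \eqref{est2}, $J(s,\bar x;u,\beta'(u))$ is within $C\sqrt\iota$ of $\E[Y^{u^0}_{s'}|\F_s]\in[\bar A^-,\bar A^+]$. Proposition \ref{basic}(iii) gives
\[
R(s,\bar x,\bar c)\le\tfrac12(\bar A^+-\bar A^-)+C\sqrt\iota .
\]
So $\eta$ is within $C\sqrt\iota$ of its projection $\eta'$ on $[\bar A^-,\bar A^+]$.

Using $B_{s'}-B_s$, choose events $\emptyset=\Omega_0\subset\dots\subset\Omega_k=\Omega$ in $\F_{s'}$, independent of $\F_s$, with $P(\Omega_j)=j/k$. The variables $\E[A^-+\one_{\Omega_j}(A^+-A^-)|\F_s]$ increase from $\bar A^-$ to $\bar A^+$ in steps of at most $2M/k$. Choose an $\F_s$-measurable index $j^*$ for which this variable is within $2M/k$ of $\eta'$.

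By \eqref{paste} there are $u^\pm\in\mathcal U^0$ with $|Y^{u^\pm}_{s'}-A^\pm|\le\iota$. Let $u=u^+$ on $\bigcup_j(\{j^*=j\}\cap\Omega_j)$ and $u=u^-$ elsewhere. By \eqref{paste} and \eqref{est2}, $|Y^u_s-\eta|\le C\sqrt\iota+2M/k$. Now take $\iota$ small and $k$ large, depending only on $s$ and $\eps$.
\end{proof}

In particular, $R$ solves every game whose payoff is a continuous function of $J$.

\begin{corollary}
For every continuous $\chi:\R\to\R$,
\[
\essinf_\beta\esssup_u\chi\big(J(t,x;u,\beta(u))\big)=\min_{|c|\le M}\ \max_{y\in I(t,x,c)}\chi(y).
\]
\end{corollary}

\begin{proof}
Proposition \ref{basic}(ii) gives ``$\le$''. For ``$\ge$'', apply Lemma \ref{interval} to a measurable maximizer $\eta$ of $\chi$ on $I(t,x,\bar c)$.
\end{proof}

In the DPP, Player II announces at time $t+\delta$ the centre of the interval that he will enforce, and Player I then picks a point of that interval.

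\begin{definition}
An announcement on $[t,t+\delta]$ is a map $\Lambda$ from $\mathcal U_{t,t+\delta}$ to the $\F_{t+\delta}$-measurable variables with values in $[-M,M]$, with the following property. If $S\le t+\delta$ is a stopping time and $u=u'$ a.e.\ on $[\![t,S]\!]$, then $\Lambda(u)=\Lambda(u')$ a.s.\ on $\{S=t+\delta\}$.
\end{definition}

For $\beta\in\mathcal B_{t,t+\delta}$ and an announcement $\Lambda$ put
\[
R_\delta(\beta,\Lambda)=\esssup_{u,\eta}\big|G^{t,x;u,\beta(u)}_{t,t+\delta}[\eta]-c\big|,
\]
where $u\in\mathcal U_{t,t+\delta}$, and $\eta$ is $\F_{t+\delta}$-measurable with $\eta\in I\big(t+\delta,X^{t,x;u,\beta(u)}_{t+\delta},\Lambda(u)\big)$. All these $\eta$ are bounded by $3M$.

\begin{theorem}[DPP]\label{dpp}
Under {\rm(H2.1)}, for $0<\delta\le T-t$,
\[
R(t,x,c)=\essinf_{(\beta,\Lambda)}R_\delta(\beta,\Lambda).
\]
Moreover, for every $\eps>0$ some pair satisfies $R_\delta(\beta,\Lambda)\le R(t,x,c)+\eps$ a.s.
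\end{theorem}

We prove this in the Appendix. Here is its first consequence.

\begin{theorem}\label{reg}
Under {\rm(H2.1)}, $R$ is convex in $c$, and $|R(t,x,c)-R(t',x,c)|\le C|t-t'|^{1/2}$.
\end{theorem}

\begin{proof}
Let $\check R$ be the convex envelope of $R$ in $c$. It is $1$-Lipschitz in $c$.

Let $c=\theta c_1+(1-\theta)c_2$ with $\theta\in[0,1]$. Let $\bar c$ be a function of $B_{t+\delta}-B_t$ which equals $c_1$ with probability $\theta$ and $c_2$ otherwise. Take $\beta$ constant, and let $\Lambda$ be the projection of $\bar c$ on $[-M,M]$. Every admissible $\eta$ satisfies $|\eta-\bar c|\le R(t+\delta,X_{t+\delta},\bar c)$. The DPP, \eqref{est1} and \eqref{est2} therefore give $R(t,x,c)\le\check R(t+\delta,x,c)+C\sqrt\delta$.

Conversely, take a $\sqrt\delta$-optimal pair and any $u$. Use the two choices $\eta=\Lambda\pm R(t+\delta,X_{t+\delta},\Lambda)$, where $\Lambda=\Lambda(u)$. By \eqref{est1}, \eqref{est2} and Jensen's inequality,
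\[
R(t,x,c)+C\sqrt\delta\ge\big|\E[\Lambda|\F_t]-c\big|+\E[R(t+\delta,x,\Lambda)|\F_t]\ge\check R(t+\delta,x,c).
\]
Thus $|R(t,x,\cdot)-\check R(t+\delta,x,\cdot)|\le C\sqrt\delta$. Letting $\delta\to0$ shows that $R(t,x,\cdot)$ is convex for $t<T$. So is $R(T,x,\cdot)=|\Phi(x)-\cdot|$. Hence $\check R=R$, and the estimate follows.
\end{proof}

\section{Viscosity solutions of an Isaacs equation with an additional variable}

Let $\Theta$ be the class of uniformly continuous functions $w\ge0$ on $[0,T]\times\R^n\times\R$ such that:
\begin{itemize}
\item $w$ is uniformly Lipschitz in $x$ and $1$-Lipschitz in $c$;
\item $w-|c|$ is bounded, and is independent of $c$ on each of the half-lines $c\le-M$ and $c\ge M$.
\end{itemize}
We have shown that $R\in\Theta$. For $w\in\Theta$ and a Borel function $\gamma:E_1\to[-M,M]$ define
\[
F^\pm_w(t,x,y,z,q,\gamma,u,v)=\sup_\xi\ \pm\Gamma(t,x,y,z,q,\xi,u,v).
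\]
The supremum is over the Borel functions $\xi$ with
\[
|\xi(e)-\gamma(e)|\le w\big(t,x+h(t,x,u,v,e),\gamma(e)\big),\qquad e\in E_1 .
\]
Uniformly in the other variables, $F^\pm_w$ is uniformly continuous in $t$, Lipschitz in $(x,y,z)$, $L$-Lipschitz in $q$, and bounded by $C(1+|y|+|z|+|q|)$.

Player II now controls the centre as well. His action is $a=(v,\zeta,\kappa,\gamma)$, where $v\in\mathbb V$, $\zeta\in\R^{1\times d}$, $\kappa\in L^2(E_0,\lambda)$ with $|\kappa|\le2M+2$, and $\gamma$ is as above. Thus $\zeta$ is the volatility of the centre, $\kappa$ gives its small jumps, and $\gamma$ is its position after a large jump. Put
\[
|a|^2=|\zeta|^2+\int_{E_0}\kappa^2d\lambda,\qquad \Sigma=\begin{pmatrix}\sigma\\ \zeta\end{pmatrix},\qquad j(e)=\begin{pmatrix}h(e)\\ \kappa(e)\end{pmatrix}.
\]
The coefficients are evaluated at $(t,x,u,v)$. For $\varphi=\varphi(t,x,c)$, let $D\varphi$ be the gradient in $(x,c)$, let $\Delta\varphi(e)=\varphi(t,(x,c)+j(e))-\varphi(t,x,c)$, and set
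\begin{align}
\mathcal L^{u,a}\varphi&=D_x\varphi\cdot b_0+\tfrac12\mathrm{tr}(\Sigma\Sigma^TD^2\varphi)+\int_{E_0}(\Delta\varphi-D\varphi\cdot j)\,d\lambda,\label{Lop}\\
H^{u,a}[\varphi,w]&=\mathcal L^{u,a}\varphi+\sum_\pm\frac{1\mp\partial_c\varphi}2\,F^\pm_w\big(t,x,c\pm\varphi,\zeta\pm D\varphi\,\Sigma,\langle\kappa\pm\Delta\varphi\rangle_0,\gamma,u,v\big).\label{H}
\end{align}
The Isaacs equation for the radius is
\begin{equation}\label{pde}
\sup_{u\in\mathbb U}\ \inf_a\ \frac{\partial_tw+H^{u,a}[w,w]}{1+|a|^2}=0\quad\text{on }[0,T)\times\R^{n+1},\qquad w(T,x,c)=|\Phi(x)-c| .
\end{equation}

A \emph{test function} is a $C^3$ function whose derivatives of orders $1$, $2$ and $3$ are bounded.

\begin{definition}
A function $w\in\Theta$ is a viscosity subsolution of \eqref{pde} if $w(T,x,c)\le|\Phi(x)-c|$ and
\[
\sup_u\inf_a\frac{\partial_t\varphi+H^{u,a}[\varphi,w]}{1+|a|^2}(Q)\ge0
\]
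whenever $\varphi$ is a test function, $w\le\varphi$ everywhere, and equality holds at $Q=(t,x,c)$ with $t<T$. It is a supersolution if the same holds with the inequalities for $w(T,\cdot)$, for the quotient and for $\varphi$ reversed. It is a solution if it is both.
\end{definition}

\begin{theorem}\label{visc}
Under {\rm(H2.1)}, $R$ is a viscosity solution of \eqref{pde}.
\end{theorem}

We shall use a continuity property. For test functions $\varphi,\varphi_1$, for $|\eps|\le1$, and for $Q,Q'$ in a bounded set, Taylor's formula and Theorem \ref{reg} give
\begin{equation}\label{cont}
\big|H^{u,a}[\varphi+\eps\varphi_1,R](Q')-H^{u,a}[\varphi,R](Q)\big|\le C(1+|a|^2)\big(|\eps|+|Q-Q'|^{1/2}\big).
\end{equation}
The main step is to construct the two endpoints of the enforced interval.

\begin{lemma}\label{ends}
Fix $(t,x,c)$ with $t<T$, a constant control $u\in\mathbb U$, and a small $\delta>0$. There are $v\in\mathcal V_{t,t+\delta}$, a predictable function $\gamma$ with $|\gamma|\le M$, and square integrable solutions under $P^0$ of
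\begin{equation}\label{env}
-dY^\pm_s=\pm F^\pm_R(s,X_s,Y^\pm_s,Z^\pm_s,\langle K^\pm_s\rangle_0,\gamma_s,u,v_s)ds-Z^\pm_sdB_s-\int_{E_0}K^\pm_s(e)\tilde\mu(ds,de),
\end{equation}
where $X=X^{t,x;u,v}$, such that $c_s=\frac12(Y^+_s+Y^-_s)$ and $r_s=\frac12(Y^+_s-Y^-_s)$ satisfy:

{\rm(i)} $c_t=c$ and $r_t=R(t,x,c)+C\delta^{3/2}$;

{\rm(ii)} $r_s\ge R(s,X_s,c_s)-C\sqrt\delta$ for all $s$, and $r_{t+\delta}\ge R(t+\delta,X_{t+\delta},c_{t+\delta})$;

{\rm(iii)} $\frac12|K^++K^-|\le2M+2$.
\end{lemma}

\begin{proof}
Take a $\delta^2$-optimal pair $(\beta,\Lambda)$ in the DPP. Put $v=\beta(u)$, $\Lambda=\Lambda(u)$ and $\varrho=R(t+\delta,X_{t+\delta},\Lambda)$. By Lemma \ref{transfer}(i), choose $\gamma$ with $\gamma_\tau(e_\tau)=\E[\Lambda|\F_\tau]$. Put
\[
R_s(e)=R\big(s,X_{s-}+h(s,X_{s-},u,v_s,e),\gamma_s(e)\big).
\]
By Theorem \ref{reg} and Jensen's inequality,
\begin{equation}\label{jensen}
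\E[\varrho|\F_\tau]\ge R_\tau(e_\tau)-C\sqrt\delta\quad\text{on }\{\tau\le t+\delta\}.
\end{equation}

Let $(\bar Y^\pm,Z^\pm,K^\pm)$ solve \eqref{env} under $P^0$ with terminal value $\Lambda\pm\varrho$. The functions $E_1\to[-1,1]$ contain a countable family which is dense in $L^1$. Hence there are predictable functions $\theta^\pm$ with values in $[-1,1]$ such that $\xi^\pm=\gamma+\theta^\pm R_\cdot$ attains the supremum defining $F^\pm_R$ along this solution, up to $\sqrt\delta$. Define
\[
\eta^\pm=\Lambda\pm\varrho\ \ \text{on }\{\tau>t+\delta\},\qquad
\eta^\pm=\Lambda+\theta^\pm_\tau(e_\tau)\Big(1\wedge\frac{R_\tau(e_\tau)}{\E[\varrho|\F_\tau]}\Big)\varrho\ \ \text{on }\{\tau\le t+\delta\},
\]
with $0/0=0$. These variables are admissible in the DPP, so $|G_t[\eta^\pm]-c|\le R(t,x,c)+\delta^2$.

By \eqref{est2} and \eqref{jensen}, $|G_\tau[\eta^\pm]-\xi^\pm_\tau(e_\tau)|\le C\sqrt\delta$ on $\{\tau\le t+\delta\}$. By Lemma \ref{transfer}(ii), $G[\eta^\pm]$ therefore solves \eqref{red} with $|\xi-\xi^\pm|\le C\sqrt\delta$. Under $P^0$ it has the same terminal value as $\bar Y^\pm$, and along $(\bar Y^\pm,Z^\pm,K^\pm)$ the two generators differ by at most $C\sqrt\delta$. Estimate \eqref{apriori} yields
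\[
\pm(\bar Y^\pm_t-c)\le R(t,x,c)+C\delta^{3/2}.
\]

Now keep $Z^\pm,K^\pm$, and solve \eqref{env} forward from $Y^\pm_t=c\pm(R(t,x,c)+C\delta^{3/2})$. This gives (i). The difference $Y^\pm-\bar Y^\pm$ solves, path by path, a Lipschitz ordinary differential equation which admits the zero solution. It is therefore bounded and does not change sign: $Y^+\ge\bar Y^+$ and $Y^-\le\bar Y^-$.

As in \eqref{est2}, $\bar Y^\pm_s$ is within $C\sqrt\delta$ of $\E^0[\Lambda\pm\varrho|\F_s]$. By Theorem \ref{reg} and Jensen's inequality, (ii) holds for the pair $\bar Y^\pm$. Since $R$ is $1$-Lipschitz in $c$, (ii) persists when the upper endpoint is raised and the lower one is lowered. Finally $\frac12|\bar Y^++\bar Y^-|\le M+1$ for small $\delta$. This bounds the jumps of that process and gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{visc}]
The terminal condition is clear.

(1) \emph{Supersolution.} Let $\varphi\le R$ with equality at $Q=(t,x,c)$. Then $|\partial_c\varphi(Q)|\le1$. Suppose that, for some $u\in\mathbb U$ and $\nu>0$,
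\[
(\partial_t\varphi+H^{u,a}[\varphi,R])(Q)\ge2\nu(1+|a|^2)\quad\text{for all }a.
\]
Subtract from $\varphi$ a small multiple of $|\cdot-Q|^2/(1+|\cdot-Q|^2)$. By \eqref{cont} there are then a relatively open ball $O$ around $Q$ and $\iota>0$ such that
\begin{equation}\label{strict}
\partial_t\varphi+H^{u,a}[\varphi,R]\ge\nu\ \text{ for all $a$, and }\ |\partial_c\varphi|\le\tfrac32,\ \text{ on }O;\qquad R-\varphi\ge\iota\ \text{ outside }O .
\end{equation}

Take the processes of Lemma \ref{ends}, and put
\[
D_s=\varphi(s,X_s,c_s)-r_s,\qquad a_s=(v_s,\zeta_s,\kappa_s,\gamma_s),\qquad \zeta=\tfrac12(Z^++Z^-),\quad\kappa=\tfrac12(K^++K^-).
\]
Write $F^\pm_s$ for the values of $F^\pm_R$ in \eqref{env}. The drifts of $c_s$ and $r_s$ are $\frac12(F^-_s-F^+_s)$ and $-\frac12(F^+_s+F^-_s)$. By It\^o's formula under $P^0$, the drift of $D$ is
\[
\partial_t\varphi+\mathcal L^{u,a_s}\varphi+\sum_\pm\frac{1\mp\partial_c\varphi}2F^\pm_s .
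\]
Moreover,
\[
(Y^\pm,Z^\pm,K^\pm)=(c_s\pm\varphi,\ \zeta\pm D\varphi\,\Sigma,\ \kappa\pm\Delta\varphi)\mp(D,Z^D,K^D).
\]
Let $S$ be the minimum of $t+\delta$ and the exit time of $(s,X_s,c_s)$ from $O$. On $O$ the absolute values of the two weights $\frac12(1\mp\partial_c\varphi)$ add up to at most $3/2$. So \eqref{drift} holds up to $S$ with $g=\nu$.

By Lemma \ref{ends}(ii) and \eqref{strict}, $D_S\le0$ if $S=t+\delta$, and $D_S\le-\iota+C\sqrt\delta$ otherwise. For small $\delta$ we thus have $D_S\le-\nu(t+\delta-S)$ in both cases. Lemma \ref{lin} gives
\[
-C\delta^{3/2}=D_t\le-\nu\delta(1-C\sqrt\delta),
\]
which is false for small $\delta$.

(2) \emph{Subsolution.} Let $\varphi\ge R$ with equality at $Q=(t,x,c)$, and suppose that the required inequality fails. For fixed $a$ the map $u\mapsto H^{u,a}[\varphi,R](Q)$ is continuous. Since $\mathbb U$ is compact, there are $\nu>0$ and a Borel map $u\mapsto a^u=(v^u,\zeta^u,\kappa^u,\gamma^u)$ with finitely many values such that
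\[
(\partial_t\varphi+H^{u,a^u}[\varphi,R])(Q)\le-\nu\quad\text{for all }u\in\mathbb U .
\]
Let $F^{\pm,u}$ be the values of $F^\pm_R$ in this expression, and put $m^u=\frac12(F^{-,u}-F^{+,u})$. For both signs we have, at $Q$,
\begin{equation}\label{both}
\partial_t\varphi+\mathcal L^{u,a^u}\varphi+(\partial_c\varphi\pm1)m^u+F^{\pm,u}=\partial_t\varphi+H^{u,a^u}[\varphi,R]\le-\nu .
\end{equation}

For $u\in\mathcal U_{t,t+\delta}$ put $\beta(u)_s=v^{u_s}$ and
\[
c_s=c+\int_t^sm^{u_r}dr+\int_t^s\zeta^{u_r}dB_r+\int_t^s\!\!\int_{E_0}\kappa^{u_r}(e)\tilde\mu(dr,de).
\]
Let $\Lambda(u)=\gamma^{u_\tau}(e_\tau)$ on $\{\tau\le t+\delta\}$. Elsewhere let $\Lambda(u)$ be the projection of $c_{t+\delta}$ on $[-M,M]$. Then $\beta$ is a strategy and $\Lambda$ is an announcement. Indeed, predictable controls which agree a.e.\ on $[\![t,S]\!]$ also agree at $\tau$ on $\{\tau\le S\}$, by the compensation formula.

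Let $(u,\eta)$ be admissible, and let $Y=G[\eta]$. On $\{\tau\le t+\delta\}$ the variable $\Lambda(u)$ is $\F_\tau$-measurable. So \eqref{est1}, \eqref{est2} and Theorem \ref{reg} give $|Y_\tau-\Lambda(u)|\le R(\tau,X_\tau,\Lambda(u))+C\sqrt\delta$ there. By Lemma \ref{transfer}(ii), the generator in \eqref{red} satisfies
\[
\pm\Gamma\le F^\pm_R(s,X_s,Y_s,Z_s,\langle K_s\rangle_0,\gamma^{u_s},u_s,v^{u_s})+C\sqrt\delta .
\]
Put $D^\pm_s=\pm(Y_s-c_s)-\varphi(s,X_s,c_s)$. Under $P^0$ we have $D^\pm_{t+\delta}\le0$. The drift of $D^\pm$ is
\[
-\big(\partial_t\varphi+\mathcal L^{u_s,a^{u_s}}\varphi+(\partial_c\varphi\pm1)m^{u_s}\pm\Gamma\big),
\]
and $(Y,Z,K)=(c_s\pm\varphi,\zeta\pm D\varphi\,\Sigma,\kappa\pm\Delta\varphi)\pm(D^\pm,Z^{D^\pm},K^{D^\pm})$. Since $|a^u|$ is bounded, \eqref{both} shows that \eqref{drift} holds on $[t,t+\delta]$ with
\[
g_s=\nu-C(\sqrt\delta+|X_s-x|+|c_s-c|).
\]
Lemma \ref{lin} gives $D^\pm_t\le-\nu\delta+C\delta^{3/2}$, uniformly in $(u,\eta)$. For small $\delta$ we get $R_\delta(\beta,\Lambda)\le R(Q)-\nu\delta/2$, which contradicts the DPP.
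\end{proof}

\section{Viscosity solutions of the Isaacs equation: uniqueness}

\begin{theorem}\label{comp}
Assume {\rm(H2.1)}. If $w_1\in\Theta$ is a subsolution and $w_2\in\Theta$ is a supersolution of \eqref{pde}, then $w_1\le w_2$. Hence $R$ is the unique viscosity solution in $\Theta$.
\end{theorem}

The controls $\zeta$ and $\kappa$ are unbounded in norm, so we cannot discard the very small jumps uniformly in $a$. Instead we evaluate the whole operator at points of twice differentiability, and we add a strictly convex function of $c$ to gain a term $|a|^2$.

\begin{lemma}\label{punct}
The sub- and supersolution inequalities at $Q$ remain valid for functions $\psi$ which are uniformly continuous, are Lipschitz in $(x,c)$, and have a second order Taylor expansion at $Q$.
\end{lemma}

\begin{proof}
Let $\psi\ge w$ with equality at $Q$, and let $\iota>0$. For small $r$, the Taylor polynomial of $\psi$ plus $\frac\iota2|\cdot-Q|^2$ lies between $\psi$ and $\psi+\iota|\cdot-Q|^2$ on $\{|\cdot-Q|\le2r\}$. A fine mollification of $\psi+\iota r^2/2$ lies between the same functions on $\{|\cdot-Q|\ge r\}$. A partition of unity gives a test function $\varphi$ which lies between them everywhere. The first derivatives of $\varphi$ and $\psi$ agree at $Q$, and $|H^{u,a}[\varphi,w]-H^{u,a}[\psi,w]|(Q)\le C\iota(1+|a|^2)$. Let $\iota\to0$. Supersolutions are treated in the same way.
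\end{proof}

\begin{proof}[Proof of Theorem \ref{comp}]
Let $T_0>0$, to be fixed in terms of the data only, and let $t_0=(T-T_0)^+$. Suppose that $m=\sup_{t\ge t_0}(w_1-w_2)>0$, and put $K=m/(2T_0)$.

\emph{Step 1: doubling the variables.} Let $\omega(c)=\frac12\sqrt{1+c^2}$ and
\[
p(t,x,c)=\eps\omega(c)-K(T-t)-\frac\eps{t-t_0}-\eps\sqrt{1+|x|^2}.
\]
For small $\eps$ the function $(1-\eps)w_1-w_2+p$ on $\{t_0<t\le T\}$ has supremum at least $m/4$. It is at most $C\eps$ at $t=T$. It tends to $-\infty$ as $t\to t_0$ or $|(x,c)|\to\infty$, and it decreases strictly in $|c|$ for $|c|\ge M$. Its maximum points therefore form a compact subset of $\{t_0<t<T,\ |c|\le M\}$. At these points $-C\eps\le w_1-w_2\le m$.

Extend $w_i$ to $t\in\R$ by constancy outside $[0,T]$, and put
\[
w_1^\alpha(Q)=\sup_{Q'}\Big\{w_1(Q')-\frac{|Q-Q'|^2}\alpha\Big\},\qquad w_2^\alpha(Q)=\inf_{Q'}\Big\{w_2(Q')+\frac{|Q-Q'|^2}\alpha\Big\}.
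\]
Consider the locally semiconvex function
\[
\Psi(Q,Q')=(1-\eps)w_1^\alpha(Q)-w_2^\alpha(Q')-\frac{|Q-Q'|^2}\alpha+p(Q),
\]
with the time component of $Q$ in $(t_0,T]$. For small $\alpha$ its maximum points are interior.

We use two classical facts \cite[Theorem A.2, Lemma A.3 and its proof]{CIL}. A semiconvex function is twice differentiable a.e. If it has a strict maximum over a closed ball at the centre, then the maximum points over the ball of its small linear perturbations form a set of positive measure. We first make one maximum of $\Psi$ strict, and then add a cut-off linear function. This gives a smooth $\pi$ with $\|\pi\|_{C^2}\le\alpha$ such that $\Psi+\pi$ has a \emph{global} maximum at a point $(\bar Q_1,\bar Q_2)$ of twice differentiability.

Let $Q_i=(t_i,x_i,c_i)$ attain the extremum in $w_i^\alpha(\bar Q_i)$. Let $\psi_i$ be $w_i^\alpha(\cdot+\bar Q_i-Q_i)$ plus the constant which makes $\psi_i(Q_i)=w_i(Q_i)$. Then $\psi_1\ge w_1$ and $\psi_2\le w_2$, and $\psi_i$ has the Lipschitz constants of $w_i$.

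Below, $o(1)$ refers to $\alpha\to0$ with $\eps$ fixed, and is uniform in $(u,a)$. Uniform continuity gives $|Q_1-Q_2|^2/\alpha=o(1)$, and both points approach the compact set found above. By Lemma \ref{punct} we can choose first $u$ and then $a$ such that
\begin{equation}\label{two}
-2\alpha(1+|a|^2)\le(1-\eps)\big(\partial_t\psi_1+H^{u,a}[\psi_1,w_1]\big)(Q_1)-\big(\partial_t\psi_2+H^{u,a}[\psi_2,w_2]\big)(Q_2).
\end{equation}

\emph{Step 2: the local terms.} An index $i$ now denotes evaluation at $Q_i$. Take $\alpha$ much smaller than $\eps$. The first order conditions give
\[
(1-\eps)\partial_t\psi_1-\partial_t\psi_2\le-K+o(1),\qquad |D\psi_1-D\psi_2|\le C\eps .
\]
Consider increments $j_i=(h_i,\kappa)$ with any $h_i\in\R^n$ and $|\kappa|\le2M+2$. The maximum is global, and $\omega''$ has a positive lower bound on bounded sets. Hence, for some $c_0>0$ depending only on $M$,
\begin{equation}\label{incr}
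\begin{aligned}
\Xi&:=(1-\eps)(\Delta\psi_1-D\psi_1\cdot j_1)-(\Delta\psi_2-D\psi_2\cdot j_2)\\
&\le\frac{|h_1-h_2|^2}\alpha+C\eps(|h_1|^2+|h_2|^2)-2c_0\eps\kappa^2 .
\end{aligned}
\end{equation}
Apply this to small multiples of the columns of $\Sigma_1,\Sigma_2$. It follows that the time derivatives, the drift terms and the trace terms contribute to the right side of \eqref{two} at most
\[
-K+C\eps-2c_0\eps|\zeta|^2+o(1).
\]

\emph{Step 3: the nonlocal terms.} Now take $j_i=j_i(e)$. The integral terms in \eqref{Lop} contribute $\int_{E_0}\Xi\,d\lambda$.

The weights $\frac12(1\mp\partial_c\psi_2)$ are nonnegative with sum $1$. They differ from the corresponding weights for $\psi_1$ by at most $C\eps$, and $|F^\pm_{w_i}|\le C(1+|a|)$. So the remaining terms contribute at most $\max_\pm(F^\pm_{w_1}-F^\pm_{w_2})+C\eps(1+|a|)$. We compare the arguments of $F^\pm_{w_1}$ and $F^\pm_{w_2}$.
\begin{itemize}
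\item The intervals for $\xi(e)$ have the same centre, and the first radius exceeds the second by at most $m+o(1)$.
\item The $y$-arguments differ by at most $m+C\eps+o(1)$.
\item The $z$-arguments differ by at most $C\eps(1+|a|)+o(1)$.
\item For the $q$-arguments we have $|\Delta\psi_1-\Delta\psi_2|\le|\Xi|+C\eps(\rho+|\kappa|)+o(1)\rho$.
\end{itemize}
Since $L|l|\le\frac12$ on $E_0$, it follows that
\[
F^\pm_{w_1}-F^\pm_{w_2}\le C_1m+\tfrac12\int_{E_0}|\Xi|\,d\lambda+C\eps(1+|a|)+o(1),
\]
where $C_1$ depends only on the Lipschitz constants of $\Gamma$ in $y$ and $\xi$. The function $r\mapsto r+\frac12|r|$ is increasing and subadditive. Thus \eqref{incr} gives
\[
\int_{E_0}\big(\Xi+\tfrac12|\Xi|\big)d\lambda\le C\eps-c_0\eps\int_{E_0}\kappa^2d\lambda+o(1).
\]

\emph{Step 4: conclusion.} Inserting these bounds in \eqref{two}, we find
\[
K\le C_1m+C\eps(1+|a|)-(c_0\eps-2\alpha)|a|^2+o(1)\le C_1m+C\eps+o(1).
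\]
Let $\alpha\to0$ and then $\eps\to0$. We get $m/(2T_0)\le C_1m$, which is false if $2C_1T_0<1$. Hence $w_1\le w_2$ for $t\ge t_0$. Of the terminal conditions we used only $w_1\le w_2$, so finitely many repetitions cover $[0,T]$.
\end{proof}

We also need the simpler version of this argument without the variable $c$. For functions of $(t,x)$ write $\mathcal L^{u,v}$ for \eqref{Lop}, and consider
\begin{equation}\label{scalar}
\partial_tw+\sup_u\inf_v\big\{\mathcal L^{u,v}w+\tilde f(t,x,w,Dw\,\sigma,\langle\Delta w\rangle_0,u,v)\big\}=0 .
\end{equation}
Viscosity solutions are defined as above, with the test function inserted for $w$. Let $\Theta_0$ be the class of bounded uniformly continuous functions of $(t,x)$ which are uniformly Lipschitz in $x$.

\begin{lemma}\label{stab}
Let $w_1,w_2\in\Theta_0$ be a sub- and a supersolution of \eqref{scalar} with generators $f_1,f_2$, both $L$-Lipschitz in $q$. Assume that one of the generators is uniformly continuous in $(t,x)$ and $C_1$-Lipschitz in $(y,z)$, uniformly in the other variables. If $w_1\le w_2$ at time $t_1$, then $m=\sup_{t_0\le t\le t_1}(w_1-w_2)^+$ satisfies
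\[
m\le2(t_1-t_0)\Big(C_1m+\sup_{t_0\le t\le t_1}(f_1-f_2)^+\Big).
\]
\end{lemma}

\begin{proof}
Repeat Steps 1--3 on $[t_0,t_1]$ with $K=m/(2(t_1-t_0))$, deleting $c,\zeta,\kappa,\gamma,\omega$ and the factor $1-\eps$. In Step 3, first replace the other generator by the regular one, at the cost of $\sup(f_1-f_2)^+$. Step 4 then reads $K\le C_1m+\sup(f_1-f_2)^++C\eps+o(1)$.
\end{proof}

\section{Existence of the value of the game}

\subsection{A sufficient condition}

We first derive the equation satisfied by the lower value itself. In general its generator involves the whole function $R$.

\begin{proposition}\label{Weq}
Under {\rm(H2.1)}, $W$ is a viscosity solution of \eqref{scalar} with $\tilde f=\inf_\gamma F^+_R$.
\end{proposition}

\begin{proof}
Let a test function $\psi$ touch $W$ from above at $(t,x)$. Choose a test function $\omega(c)\ge(c+M)^+$ which vanishes for $c\le-M-1$. Then $\varphi=\psi-c+2\omega(c)$ touches $R$ from above at $(t,x,-M-2)$, where $\partial_c\varphi=-1$. Theorem \ref{visc}, applied with $\zeta=\kappa=0$, gives the subsolution inequality.

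Let $\psi$ touch $W$ from below at $(t,x)$. After a perturbation with arbitrarily small derivatives, we may assume that the minimum of $W-\psi$ is strict and that $W-\psi\to\infty$ as $|x|\to\infty$. Put $\omega(c)=\log(1+e^c)$. The function $R+c-\psi-\eps\omega$ decreases in $c$ for $c\le-M$ and increases for $c\ge M$. Also $R+c\ge W$, with equality at $c=-M$. So this function attains its minimum $m_\eps=O(\eps)$ at a point $Q_\eps=(t_\eps,x_\eps,c_\eps)$ with $|c_\eps|\le M$ and $(t_\eps,x_\eps)\to(t,x)$.

For $\varphi=\psi-c+\eps\omega+m_\eps$ and some $c_0>0$, formula \eqref{H} gives at $Q_\eps$
\[
H^{u,a}[\varphi,R]\ge\mathcal L^{u,v}\psi+\tilde f(t_\eps,x_\eps,\psi,D\psi\,\sigma,\langle\Delta\psi\rangle_0,u,v)+2c_0\eps|a|^2-C\eps(1+|a|).
\]
By Theorem \ref{visc}, for every $u$ there is $a$ with $\partial_t\varphi+H^{u,a}[\varphi,R]\le c_0\eps(1+|a|^2)$ at $Q_\eps$. Hence $\partial_t\psi+\inf_v\{\mathcal L^{u,v}\psi+\tilde f\}\le C\eps$ at $(t_\eps,x_\eps)$. Let $\eps\to0$.
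\end{proof}

The sign condition is the following.
\begin{description}
\item[(H6.1)] For every $(t,x,y,z,u,v)$ and $\lambda$-a.e.\ $e$, the function $r\mapsto r+f(t,x,y,z,l(e)r,u,v)$ is non-decreasing or non-increasing.
\end{description}
It holds, for instance, whenever $f$ is affine in $q$. Let $E_-\subset E_1$ be the set of $e$ for which this function fails to be non-decreasing. This set may depend on $(t,x,y,z,u,v)$. For $w,\tilde w\in\Theta_0$ let $f_{w,\tilde w}$ be $\Gamma$ evaluated at
\[
\xi(e)=w(t,x+h(e))\ \text{ on }E_1\setminus E_-,\qquad \xi(e)=\tilde w(t,x+h(e))\ \text{ on }E_- .
\]
Put $H^{u,v}(\varphi;w,\tilde w)=\mathcal L^{u,v}\varphi+f_{w,\tilde w}(t,x,\varphi,D\varphi\,\sigma,\langle\Delta\varphi\rangle_0,u,v)$, and consider
\begin{equation}\label{twoeq}
\left\{\begin{aligned}
&\partial_tw+\sup_u\inf_vH^{u,v}(w;w,\tilde w)=0,\\
&\partial_t\tilde w+\inf_u\sup_vH^{u,v}(\tilde w;\tilde w,w)=0,\qquad w(T,\cdot)=\tilde w(T,\cdot)=\Phi .
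\end{aligned}\right.
\end{equation}
Test functions are inserted in the first argument of $H^{u,v}$. Thus a jump with mark in $E_-$ reverses the objectives of the players. If $E_-$ is empty, the first equation is the usual Isaacs equation, as in \cite{BHL}. Isaacs' condition is needed for both orientations:
\begin{description}
\item[(H6.2)] For all test functions $\varphi$, all $w,\tilde w\in\Theta_0$ and all $(t,x)$, the function $H^{u,v}=H^{u,v}(\varphi;w,\tilde w)(t,x)$ satisfies
\[
\sup_u\inf_vH^{u,v}=\inf_v\sup_uH^{u,v},\qquad\inf_u\sup_vH^{u,v}=\sup_v\inf_uH^{u,v}.
\]
\end{description}

\begin{theorem}\label{system}
Under {\rm(H2.1)} and {\rm(H6.1)}, $(W,W^-)$ is the unique viscosity solution of \eqref{twoeq} in $\Theta_0\times\Theta_0$. If {\rm(H6.2)} also holds, then $W=U$ and $W^-=U^-$.
\end{theorem}

\begin{proof}
We have $\Gamma(\xi)-\Gamma(\xi')=\int_{E_1}(1+\varpi l)(\xi-\xi')d\lambda$, where $\varpi$ is a difference quotient of $f$ in $q$. By (H6.1), $\Gamma$ is therefore non-decreasing in $\xi|_{E_1\setminus E_-}$ and non-increasing in $\xi|_{E_-}$. So the supremum in $F^+_R$ is attained at the right endpoints $\gamma+R$ on the first set and at the left endpoints $\gamma-R$ on the second.

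By Proposition \ref{basic}(i), $\min_c(c+R)=W$ is attained at $c=-M$, and $\max_c(c-R)=W^-$ at $c=M$. Hence $\inf_\gamma F^+_R=f_{W,W^-}$, and Proposition \ref{Weq} gives the first equation. The second follows in the same way after replacing $(\Phi,f)$ by $(-\Phi,-f(t,x,-y,-z,-q,u,v))$, which changes $J$ into $-J$.

These identities also show that $f_{W,W^-}$ and $f_{W^-,W}$ have the regularity required in Lemma \ref{stab}. Let $(w,\tilde w)$ be another solution which agrees with $(W,W^-)$ at time $t_1$, and let $m$ be the uniform distance of the two pairs on $[t_0,t_1]$. The corresponding generators differ there by at most $Cm$. Apply Lemma \ref{stab} in both directions to $w,W$ and to $-\tilde w,-W^-$. This gives $m\le C(t_1-t_0)m$, and uniqueness follows step by step.

Exchanging the players shows that $(U,U^-)$ solves \eqref{twoeq} with $\inf_v\sup_u$ in the first line and $\sup_v\inf_u$ in the second. Under (H6.2) this is the same system.
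\end{proof}

\subsection{Necessity of the sign condition}

Fix $\lambda$, $l$ and a Lipschitz function $g(y,z,q)$. A game satisfying (H2.1), with any $n,T,\mathbb U,\mathbb V$, is said to have \emph{separated controls and generator $g$} if $\sigma$ and $h$ are uncontrolled and
\[
b=b_1(t,x,u)+b_2(t,x,v),\qquad f=g(y,z,q)+f_1(t,x,u)+f_2(t,x,v).
\]
The usual Hamiltonian is then a function of $u$ plus a function of $v$, and so is $H^{u,v}$. Thus the usual Isaacs condition and (H6.2) both hold.

\begin{theorem}\label{iff}
All games with separated controls and generator $g$ have a value if and only if $g$ satisfies {\rm(H6.1)}. If it does not, there is such a game with $n=3$ and $W(0,0)>U(0,0)$.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem \ref{system}. Suppose that (H6.1) fails at $(y_0,z_0)$. Then there is $\ell$ in the support of the image of $\lambda$ under $l$ such that
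\[
\Psi(r)=r+g(y_0,z_0,\ell r)
\]
is not monotone. Necessarily $L|\ell|>1$. Choose $r_1<r_2<r_3$ such that $\Psi(r_2)$ is strictly above both $\Psi(r_1)$ and $\Psi(r_3)$, or strictly below both. There are then numbers $\underline\Psi<\overline\Psi$ such that $\Psi\ge\overline\Psi$ on one of the sets $\{r_2\}$, $\{r_1,r_3\}$, and $\Psi\le\underline\Psi$ on the other.

Put $r_0=(r_3-r_1)/2$. For small $\iota>0$ the set $E'=\{|l-\ell|<\iota\}$ lies in $E_1$ and has measure $\lambda'\in(0,\infty)$.

\emph{Step 1: the game.} Let $\mathbb U=\mathbb V=[-r_0,r_0]$ and $T=\delta+2\eps$, with $\delta,\eps\le1$. Choose Lipschitz functions $\chi_1,\chi_2\ge0$, supported in $[\delta,\delta+\eps]$ and $[\delta+\eps,T]$ respectively, with $\int\chi_1^2ds=\int\chi_2ds=1$. The state is uncontrolled:
\[
X^1_s=z_0B_s,\qquad X^2_s=\mu((0,s]\times E'),\qquad X^3_s=\int_0^s\chi_1\,dB^1 .
\]
Let $\pi$ be the multiple of $x\mapsto x^+\wedge1$ with $\E\pi(X^3_T)=1$. It does not depend on $\delta$ or $\eps$. Put
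\[
\Phi(x)=y_0+\sin x_1,\qquad f=g(y,z,q)+\chi_2(t)\,\frac{x_2^+\wedge1}{\lambda'}\,\big(r_2+\pi(x_3)u+\pi(-x_3)v\big).
\]
So the sign of $X^3_T$ decides which player may act. Below, $O(\cdot)$ and $C$ may depend on $\iota$, but not on $\delta$, $\eps$ or the controls.

\emph{Step 2: expansion of the payoff.} Define
\[
\bar u=\E\Big[\pi(X^3_T)\int\chi_2u\,ds\Big|\F_\delta\Big],\qquad \bar v=\E\Big[\pi(-X^3_T)\int\chi_2v\,ds\Big|\F_\delta\Big],\qquad r=r_2+\bar u+\bar v .
\]
Then $|\bar u|,|\bar v|\le r_0$. By \eqref{apriori} the solution on $[\delta,T]$ has conditional norms bounded independently of $\eps$. Hence
\begin{equation}\label{Ydelta}
Y_\delta=\eta+O(\sqrt\eps),\qquad \eta=y_0+\sin X^1_\delta+\one_{\{X^2_\delta\ge1\}}\,r/\lambda' .
\end{equation}
On $[0,\delta]$ the generator is $g$, so $J=G_0[\eta]+O(\sqrt\eps)$.

We use Section 2.2 on $[0,\delta]$. Let $r_s(e)$ be the predictable function with $r_\tau(e_\tau)=\E[r|\F_\tau]$, and let $\bar r_s$ be its average over $E'$. By \eqref{est2} and Lemma \ref{transfer}, $G[\eta]$ solves \eqref{red} with terminal value $y_0+\sin X^1_\delta$ and with
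\[
\xi_s(e)=y_0+\one_{E'}(e)\,r_s(e)/\lambda'+O(\sqrt\delta+|X^1_s|).
\]
Compare this solution with $(y_0+X^1,z_0,0)$ by means of \eqref{apriori} under $P^0$. The right side of \eqref{apriori} is $O(\delta^2)$. We may therefore replace $(Y,Z,\langle K\rangle_0)$ in $\Gamma$ by $(y_0,z_0,0)$, with an error $O(\delta^{3/2})$ in the expected time integral. Since $\E^0[\sin X^1_\delta|\F_0]=0$, we obtain
\begin{equation}\label{expand}
\Big|J(0,0;u,v)-y_0-\E^0\Big[\int_0^\delta\Psi(\bar r_s)ds\Big|\F_0\Big]\Big|\le\mathcal E:=L\iota(|r_2|+2r_0)\delta+C(\delta^{3/2}+\sqrt\eps).
\end{equation}

\emph{Step 3: playing against a strategy.} Fix $\beta$. For a predictable process $\theta$ with $|\theta|\le r_0$, let Player I use
\[
u_s=\theta_\tau\one_{\{\tau\le\delta\}}\one_{\{X^3_{\delta+\eps}>0\}}\one_{(\delta+\eps,T]}(s).
\]
Then $\bar u=\theta_\tau$ on $\{\tau\le\delta\}$. Let $S=T$ on $\{X^3_{\delta+\eps}\le0\}$ and $S=\delta+\eps$ elsewhere. All these controls vanish on $[\![0,S]\!]$. Hence $\beta(u)=\beta(0)$ on $\{X^3_T\le0\}$, and $\bar v$ does not depend on $\theta$. Consequently, under $P^0$,
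\[
\bar r_s=r_2+m_s+\theta_s,
\]
where $m$ is a predictable process which does not depend on $\theta$, and $|m|\le r_0$.

The interval $r_2+m_s+[-r_0,r_0]$ contains $r_2$ and has length $r_3-r_1$. So it also contains $r_1$ or $r_3$. Player I can thus arrange, as he prefers, that $\bar r\equiv r_2$ or that $\bar r\in\{r_1,r_3\}$. In particular he can obtain $\Psi(\bar r)\ge\overline\Psi$. By symmetry, Player II can obtain $\Psi(\bar r)\le\underline\Psi$ against every strategy $\alpha$. Now \eqref{expand} gives
\[
W(0,0)-U(0,0)\ge(\overline\Psi-\underline\Psi)\delta-2\mathcal E .
\]
This is positive if we choose first $\iota$, then $\delta$, and then $\eps$ small.
\end{proof}

\begin{remark}
The example also explains why the variable $c$ is needed. Consider the states reached at time $\delta$. By \eqref{Ydelta} with the constant controls $\pm r_0$, each of $W,W^-,U,U^-$ is there within $O(\sqrt\eps)$ of the payoff of the system with $\mathbb U=\mathbb V=\{0\}$. The two systems coincide on $[0,\delta]$. Yet the second has $W=U$, while in the first $W(0,0)-U(0,0)$ stays away from zero as $\eps\to0$. So these four values at time $\delta$ do not determine the values at time $0$ in a way that is continuous for the uniform norm.
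\end{remark}

\subsection{Fully coupled FBSDEs with jumps}

For a scalar fully coupled FBSDE with coefficients $b,\sigma,h,f,\Phi$ depending on $(x,y,z,k)$, the monotonicity conditions \cite[(H2.3)]{LW}, with their matrix $G=1$, read
\begin{equation}\label{mono}
-\hat f\hat x+\hat b\hat y+\hat\sigma\cdot\hat z+\int_E\hat h\hat k\,d\lambda\le-\beta_1\hat x^2-\beta_2(\hat y^2+|\hat z|^2)-\beta_3\int_E\hat k^2d\lambda,\qquad\hat\Phi\hat x\ge\mu_1\hat x^2 .
\end{equation}
Suppose that $b,\sigma,h$ do not depend on $k$, and take $\hat x=0$. The left side is then affine in $\hat k$ and bounded above, which forces $\hat h=0$. So under \eqref{mono} the jump size can be coupled to the backward equation only if $K$ enters the forward coefficients. But once $K$ enters, the value can be lost.

\begin{corollary}\label{coupled}
Let $\lambda$ be a unit point mass, let $\tilde N$ be the compensated Poisson process, and let $\mathbb U=\mathbb V=[-1,1]$. There are $T>0$ and bounded predictable processes $\phi^1,\phi^2$, not depending on the controls, with the following property. The FBSDE
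\[
\left\{\begin{aligned}
dX^0_s&=(-8Y_s+4|K_s|+\phi^1_su_s+\phi^2_sv_s)ds-K_s\,d\tilde N_s,&X^0_0&=0,\\
dY_s&=-8X^0_sds+Z_sdB_s+K_s\,d\tilde N_s,&Y_T&=X^0_T,
\end{aligned}\right.
\]
is uniquely solvable for all controls and satisfies \eqref{mono} with $(\beta_1,\beta_2,\beta_3,\mu_1)=(8,0,\frac12,1)$, but the game with payoff $Y_0$ has no value.
\end{corollary}

\begin{proof}
Condition \eqref{mono} follows from $4|\hat k||\hat y|\le\frac12\hat k^2+8\hat y^2$. Apply the construction of Theorem \ref{iff} with $l=1$ at the atom, $g=-8y+2|q|$, $y_0=0$, $z_0=0$ and $(r_1,r_2,r_3)=(-1,0,1)$. Its BSDE has terminal value $0$ and a generator of the form $g+\phi^1u+\phi^2v$.

If $(X^0,Y,Z,K)$ solves the FBSDE, then $(Y-X^0,Z,2K)$ solves this BSDE. Conversely, the solution of the BSDE determines $X^0$ through a linear equation. So the FBSDE is uniquely solvable, and $Y_0=J(0,0;u,v)$.
\end{proof}

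\section{Appendix: Proof of Theorem \ref{dpp} (DPP)}

We write $u_1\oplus u_2$ for the concatenation at $t+\delta$ of $u_1\in\mathcal U_{t,t+\delta}$ and $u_2\in\mathcal U_{t+\delta,T}$. The theorem follows from two lemmas.

\begin{lemma}
For every $\eps>0$ there is a pair $(\beta_1,\Lambda)$ with $R_\delta(\beta_1,\Lambda)\le R(t,x,c)+C\eps$ a.s.
\end{lemma}

\begin{proof}
Let $\beta$ be given by Proposition \ref{basic}(ii). Since it is nonanticipative,
\[
\beta(u_1\oplus u_2)=\beta_1(u_1)\oplus\beta^{u_1}(u_2),\qquad\beta_1\in\mathcal B_{t,t+\delta},\quad\beta^{u_1}\in\mathcal B_{t+\delta,T}.
\]
Let $\Lambda(u_1)$ be the centre given by Lemma \ref{interval} for $s=t+\delta$, $\bar x=X^{t,x;u_1,\beta_1(u_1)}_{t+\delta}$, the strategy $\beta^{u_1}$ and $\eps$.

We check that $\Lambda$ is an announcement. Let $u_1=u_1'$ on $[\![t,S]\!]$. Put $S'=T$ on $\{S=t+\delta\}$ and $S'=S$ elsewhere. This is a stopping time, and $u_1\oplus u_2=u_1'\oplus u_2$ on $[\![t,S']\!]$ for every $u_2$. So on $\{S=t+\delta\}$ the two states at time $t+\delta$ agree, and $\beta^{u_1}=\beta^{u_1'}$. By the locality in Lemma \ref{interval}, $\Lambda(u_1)=\Lambda(u_1')$ there.

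Let $(u_1,\eta)$ be admissible. Lemma \ref{interval} gives $u_2$ with $|J(t+\delta,\bar x;u_2,\beta^{u_1}(u_2))-\eta|\le\eps$. For $u=u_1\oplus u_2$, \eqref{est2} yields
\[
|G_t[\eta]-c|\le|J(t,x;u,\beta(u))-c|+C\eps\le R(t,x,c)+C\eps .\qedhere
\]
\end{proof}

\begin{lemma}
For every pair $(\beta_1,\Lambda)$ we have $R(t,x,c)\le R_\delta(\beta_1,\Lambda)$ a.s.
\end{lemma}

\begin{proof}
Partition $\R^n\times[-M,M]$ into countably many Borel sets $O_i$ of diameter at most $\eps$, and pick $(x_i,c_i)\in O_i$. Let $\beta^i$ be given by Proposition \ref{basic}(ii) for $(t+\delta,x_i,c_i)$. With $\bar x=X^{t,x;u_1,\beta_1(u_1)}_{t+\delta}$, define
\[
\beta(u_1\oplus u_2)=\beta_1(u_1)\oplus\sum_i\one_{O_i}(\bar x,\Lambda(u_1))\,\beta^i(u_2).
\]

This is a strategy. Indeed, let two controls agree on $[\![t,S]\!]$. Their images under $\beta_1$ agree up to $S\wedge(t+\delta)$. On $\{S\ge t+\delta\}$ they have the same $\bar x$ and the same announcement. Their images under each $\beta^i$ agree on $[\![t+\delta,S\vee(t+\delta)]\!]$.

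Let $u=u_1\oplus u_2$. By locality and the Lipschitz continuity of $J$ and $R$,
\[
|J(t+\delta,\bar x;u,\beta(u))-\Lambda(u_1)|\le R(t+\delta,\bar x,\Lambda(u_1))+C\eps .
\]
So $J(t+\delta,\bar x;u,\beta(u))$ is within $C\eps$ of its projection $\eta$ on $I(t+\delta,\bar x,\Lambda(u_1))$. By \eqref{est2},
\[
|J(t,x;u,\beta(u))-c|\le|G_t[\eta]-c|+C\eps\le R_\delta(\beta_1,\Lambda)+C\eps .
\]
Take the essential supremum over $u$, and let $\eps\to0$.
\end{proof}

\end{document}
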